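\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Rq}{\mathcal{R}_q}
\newcommand{\tG}{\widetilde{G}}
\newcommand{\tg}{\widetilde{g}}
\newcommand{\tf}{\widetilde{f}}
\newcommand{\tc}{\widetilde{c}}
\newcommand{\tz}{\widetilde{z}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\innerpro}[1]{\left\langle#1\right\rangle}
\newcommand*\diff{\mathop{}\!\mathrm{d}}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Bounding the Target Error of Importance Weighted\\ Aggregation by a Single Taylor Expansion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the target error bound of Dinu et al.\ (2023) for the linear aggregation of vector-valued models under covariate shift. Its original proof combines operator-valued reproducing kernels, concentration in Hilbert spaces and a perturbation analysis of a linear system. We give a short proof that needs none of these. The target risk of the computed aggregation is a rational function of finitely many sample means, and this function is minimal at their expectations. Taylor's theorem and the scalar Hoeffding inequality then give the bound. The argument lowers the factor in front of the approximation error from two to one, and it applies to all bounded measurable models.
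\end{abstract}

\section{Introduction}

In \textit{unsupervised domain adaptation}, labels are observed under a \textit{source} distribution $p$, while the quality of a model is measured by its risk $\Rq$ under a \textit{target} distribution $q$, from which only inputs are available. Hyper-parameters therefore cannot be chosen by ordinary validation. \citet{dinu2023} keep the models obtained from all candidate hyper-parameters and combine them linearly, using $n$ labeled source examples and $m$ unlabeled target examples. Their Theorem~1 compares the result $\tf$ with the best linear combination $f^*$ and with the target regression function $f_q$. It states that, for large $m,n$ and with probability $1-\delta$,
\begin{align}
\label{eq:original}
\Rq(\tf)-\Rq(f_q)\le 2\big(\Rq(f^*)-\Rq(f_q)\big)+C\Big(\log\frac1\delta\Big)(n^{-1}+m^{-1}),
\end{align}
where $C$ is independent of $m$, $n$ and $\delta$.

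The original proof follows the sampling error through four stages: from empirical operators to a Gram system, then to the inverse Gram matrix, then to the aggregation weights, and finally to the risk. In this work, we go from the sample means to the risk in one step. The reason this is possible is that \textit{no input to the least squares formula can produce a smaller risk than the exact one}. Sampling errors thus have no effect to first order.

Our contributions are the following:
\begin{itemize}
\itemsep0em
\item We prove Eq.~\eqref{eq:original} from one Taylor expansion and one scalar tail bound, without estimating a matrix norm, an eigenvalue or the error of the weights.
\item The same proof replaces the factor $2$ by $1$ and removes the kernel and continuity assumptions.
\item We make precise the convention, implicit in the original proof, that $\delta$ stays away from $1$, and we show that it cannot be dropped.
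\end{itemize}

\section{Related Work}
\label{sec:related}

Importance weighting under covariate shift goes back to \citet{shimodaira2000}. The algorithm and the bound studied here are due to \citet{dinu2023}, who extend the scalar kernel method of \citet{gizewski2022}. Their proof places the models and $f_q$ in a vector-valued reproducing kernel Hilbert space \citep{caponnetto2007}. It derives three concentration estimates from results of \citet{pinelis1992} and \citet{huang2006}, and it controls the inverse Gram matrix by a Neumann series. The later aggregation bound of \citet{nguyen2023} reuses the argument of \citet{gizewski2022}. For functional outputs, \citet[Section~5]{holzleitner2026} set up the same Gram system and treat its entries by Hilbert space concentration. These last three works aggregate kernel estimators that are themselves fitted to data, whereas we follow the problem statement of \citet{dinu2023}, in which the models are given.

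A shorter route is suggested by the analysis of least squares with random design, see e.g.\ \citet{hsu2014} and \citet{plassier2020}. There one writes the excess risk as a quadratic form in the error of the weights, bounds the empirical Gram matrix from below, and bounds the residual of the normal equations. This also gives leading factor one without kernels. Our proof needs none of these three steps. We return to them only afterwards, to supply explicit constants.

The principle we use is classical. A smooth function of sample means fluctuates at order $n^{-1}$ if its gradient vanishes at the true means. This is the second-order delta method \citep[Chapter~3]{vandervaart1998}; see \citet{pinelis2016} for finite-sample results on the delta method. Expanding a risk around its minimizer is equally standard in M-estimation, see e.g.\ the introduction of \citet{ostrovskii2018}. That expansion is in the parameter, whose error has to be bounded separately. Our contribution is to expand in the entries of the Gram system instead, and to observe that nothing more is needed for Eq.~\eqref{eq:original}. We are not aware of an earlier proof of this bound along these lines.

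\section{Aggregation as a Function of Sample Means}
\label{sec:setup}

This section recalls the setting and the algorithm of \citet{dinu2023}.

\paragraph{Notation and Setup}
Inputs lie in $\X\subset\R^{d_1}$ and labels in a bounded subset $\Y$ of a real separable Hilbert space, whose inner product and norm we write as $\innerpro{\cdot,\cdot}_\Y$ and $\norm{\cdot}_\Y$. The distributions $p,q$ on $\X\times\Y$ have input marginals $p_\X,q_\X$. We observe $(x_1,y_1),\dots,(x_n,y_n)$ i.i.d.\ from $p$ and $x_1',\dots,x_m'$ i.i.d.\ from $q_\X$. The target risk is $\Rq(f)=\E_q\norm{f(x)-y}_\Y^2$. Among all functions, it is minimized by the conditional mean $f_q(x)=\E_q[y\,|\,x]$.

\paragraph{Problem}
For fixed measurable models $f_1,\dots,f_l:\X\to\Y$, we seek weights $c\in\R^l$ that minimize
\begin{align}
\label{eq:Q}
Q(c):=\Rq\Big(\sum_{i=1}^l c_if_i\Big)=c^\top Gc-2c^\top\bar g+\E_q\norm{y}_\Y^2,
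\end{align}
where $G_{ij}=\E_q\innerpro{f_i(x),f_j(x)}_\Y$ and $\bar g_i=\E_q\innerpro{y,f_i(x)}_\Y$.

\paragraph{Main Assumptions}
We keep three assumptions of \citet{dinu2023}: (a) \textit{covariate shift}, $p(y|x)=q(y|x)$; (b) a \textit{bounded density ratio}, $\diff q_\X=\beta\diff p_\X$ with $0\le\beta\le B$; and (c) invertibility of the Gram matrix $G$. As in their theorem, $\beta$ is the exact ratio. By (c), $G$ is positive definite, so $Q$ is minimal at $c^*=G^{-1}\bar g$. The optimal aggregation is $f^*=\sum_i c_i^*f_i$.

\paragraph{Approach}
Importance weighted aggregation (IWA) computes
\begin{align*}
\tG_{ij}=\frac1m\sum_{k=1}^m\innerpro{f_i(x_k'),f_j(x_k')}_\Y,\qquad
\tg_i=\frac1n\sum_{k=1}^n\beta(x_k)\innerpro{y_k,f_i(x_k)}_\Y,
\end{align*}
and returns $\tf=\sum_i\tc_if_i$ with $\tc=\tG^{-1}\tg$. We list these $N:=l^2+l$ numbers in a vector $\tz=(\tG,\tg)\in\R^N$, and we put $z^*=(G,\bar g)$. Assumptions (a) and (b) give $\diff q(x,y)=\beta(x)\diff p(x,y)$, hence
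\begin{align}
\label{eq:unbiased}
\E\,\tz=z^*.
\end{align}
Let $y_0>0$ bound the norm on $\Y$. Since $B\ge\E_p\beta=1$, each coordinate of $\tz$ is a mean of $m$ or $n$ i.i.d.\ real variables of absolute value at most $M:=By_0^2$.

\section{Target Error Bound for IWA}
\label{sec:theory}

We can now state the result.

\begin{thm}
\label{thm:main}
There is a constant $C_0$, independent of $m$, $n$ and $\delta$, with the following property. For every $\delta\in(0,1)$ and all sufficiently large $m$ and $n$, with probability at least $1-\delta$, the matrix $\tG$ is invertible and
\begin{align}
\label{eq:main}
\Rq(\tf)-\Rq(f^*)\le C_0\Big(\log\frac{2N}{\delta}\Big)(n^{-1}+m^{-1}).
\end{align}
In particular, for any fixed $\delta_0\in(0,1)$, Eq.~\eqref{eq:original} holds on this event for all $\delta\le\delta_0$, with $C$ independent of $m$, $n$ and $\delta$. It holds even with the factor $2$ replaced by $1$.
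\end{thm}

Two comments are in order. First, ``sufficiently large'' means that $\min(m,n)$ exceeds a constant multiple of $\log(2N/\delta)$. The threshold of \citet{dinu2023} depends on $\delta$ as well. Second, the only role of $\delta_0$ is to absorb a constant into $\log(1/\delta)$. The original proof makes the same convention when it bounds $\log(2/\delta)$ by $C\log(1/\delta)$ in its Lemma~1. Section~\ref{sec:delta} shows that $\delta_0$ can be omitted if $\Rq(f^*)>\Rq(f_q)$, and that otherwise Eq.~\eqref{eq:original} can fail as $\delta\to1$.

The idea of the proof, which is given in Section~\ref{sec:proof}, is as follows. We regard the risk of the output of IWA as a function $F$ of the vector $\tz$. This function is smooth near $z^*$ and has a minimum there, so an error of size $\varepsilon$ in $\tz$ costs $O(\varepsilon^2)$ in risk. For bounded sample means, $\varepsilon^2$ is of order $n^{-1}+m^{-1}$. No derivative of $F$ has to be computed.

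\section{Conclusion and Future Work}

The target error bound for IWA rests on two facts: importance weighting makes the entries of the Gram system unbiased, and the risk is stationary at the exact system. The dimension of the labels and the regularity of the models play no role. Like the original theorem, ours leaves out the error of estimating $\beta$. Since the Taylor bound is deterministic, any estimate of the effect of that error on $\tg$ can be inserted into it. Models that are trained on the aggregation sample require an additional argument.

\begin{thebibliography}{99}
\small

\bibitem[Caponnetto and De~Vito(2007)]{caponnetto2007}
A.~Caponnetto and E.~De~Vito. Optimal rates for the regularized least-squares algorithm. \textit{Foundations of Computational Mathematics}, 7:331--368, 2007.

\bibitem[Dinu et~al.(2023)]{dinu2023}
M.-C. Dinu, M.~Holzleitner, M.~Beck, D.~H. Nguyen, A.~Huber, H.~Eghbal-zadeh, B.~A. Moser, S.~V. Pereverzyev, S.~Hochreiter, and W.~Zellinger. Addressing parameter choice issues in unsupervised domain adaptation by aggregation. \textit{ICLR}, 2023. arXiv:2305.01281.

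\bibitem[Gizewski et~al.(2022)]{gizewski2022}
E.~R. Gizewski, L.~Mayer, B.~A. Moser, D.~H. Nguyen, S.~Pereverzyev~Jr., S.~V. Pereverzyev, N.~Shepeleva, and W.~Zellinger. On a regularization of unsupervised domain adaptation in RKHS. \textit{Applied and Computational Harmonic Analysis}, 57:201--227, 2022.

\bibitem[Hoeffding(1963)]{hoeffding1963}
W.~Hoeffding. Probability inequalities for sums of bounded random variables. \textit{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem[Holzleitner et~al.(2026)]{holzleitner2026}
M.~Holzleitner, S.~Pereverzyev~Jr., S.~V. Pereverzyev, V.~Silmana, and S.~Sivananthan. Towards regularized learning from functional data with covariate shift. arXiv:2601.21019, 2026.

\bibitem[Hsu et~al.(2014)]{hsu2014}
D.~Hsu, S.~M. Kakade, and T.~Zhang. Random design analysis of ridge regression. \textit{Foundations of Computational Mathematics}, 14:569--600, 2014.

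\bibitem[Huang et~al.(2006)]{huang2006}
J.~Huang, A.~J. Smola, A.~Gretton, K.~M. Borgwardt, and B.~Sch\"olkopf. Correcting sample selection bias by unlabeled data. \textit{Advances in Neural Information Processing Systems 19}, 2006.

\bibitem[Nguyen et~al.(2023)]{nguyen2023}
D.~H. Nguyen, S.~V. Pereverzyev, and W.~Zellinger. General regularization in covariate shift adaptation. arXiv:2307.11503, 2023.

\bibitem[Ostrovskii and Bach(2018)]{ostrovskii2018}
D.~Ostrovskii and F.~Bach. Finite-sample analysis of M-estimators using self-concordance. arXiv:1810.06838, 2018.

\bibitem[Pinelis(1992)]{pinelis1992}
I.~Pinelis. An approach to inequalities for the distributions of infinite-dimensional martingales. In \textit{Probability in Banach Spaces 8}. Birkh\"auser, 1992.

\bibitem[Pinelis and Molzon(2016)]{pinelis2016}
I.~Pinelis and R.~Molzon. Optimal-order bounds on the rate of convergence to normality in the multivariate delta method. \textit{Electronic Journal of Statistics}, 10:1001--1063, 2016.

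\bibitem[Plassier et~al.(2020)]{plassier2020}
V.~Plassier, F.~Portier, and J.~Segers. Risk bounds when learning infinitely many response functions by ordinary linear regression. arXiv:2006.09223, 2020.

\bibitem[Shimodaira(2000)]{shimodaira2000}
H.~Shimodaira. Improving predictive inference under covariate shift by weighting the log-likelihood function. \textit{Journal of Statistical Planning and Inference}, 90:227--244, 2000.

\bibitem[van~der Vaart(1998)]{vandervaart1998}
A.~W. van~der Vaart. \textit{Asymptotic Statistics}. Cambridge University Press, 1998.

\end{thebibliography}

\appendix

\section{Proof of Main Result}
\label{sec:proof}

The only probabilistic tool is the following inequality, whose standard proof we include for completeness.

\begin{lemma}[\citealp{hoeffding1963}]
\label{lem:hoeffding}
If $\bar Z$ is the mean of $s$ independent copies of a real random variable $Z$ with $|Z|\le M$, then $\Prob(|\bar Z-\E Z|>\varepsilon)\le2\exp(-s\varepsilon^2/(2M^2))$ for all $\varepsilon>0$.
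\end{lemma}

\begin{proof}
The function $\psi(t)=\log\E e^{t(Z-\E Z)}$ satisfies $\psi(0)=\psi'(0)=0$. Its second derivative is the variance of $Z$ under the law reweighted by $e^{tZ}/\E e^{tZ}$, so $\psi''\le M^2$ and $\psi(t)\le M^2t^2/2$. For $t>0$, Markov's inequality bounds each of the two tails by $\exp(s(M^2t^2/2-t\varepsilon))$. Take $t=\varepsilon/M^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $z=(A,b)\in\R^{l\times l}\times\R^l=\R^N$ with $\det A\neq0$, define
\begin{align*}
F(z)=Q(A^{-1}b),\qquad\text{so that}\qquad F(z^*)=\Rq(f^*)\quad\text{and}\quad F(\tz)=\Rq(\tf).
\end{align*}
By Eq.~\eqref{eq:Q} and Cramer's rule, $F$ is a polynomial divided by $(\det A)^2$. It is therefore smooth on the open set $\{\det A\ne0\}$, which contains a closed cube $\{\norm{z-z^*}_\infty\le r\}$ with $r>0$. Every value of $F$ is the risk of some aggregation, and $f^*$ is the best aggregation. Hence $F$ is minimal at $z^*$, and $\nabla F(z^*)=0$. The second derivatives of $F$ are bounded on the cube, so Taylor's theorem gives a constant $K$ with
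\begin{align}
\label{eq:taylor}
F(z)-F(z^*)\le K\norm{z-z^*}_\infty^2\qquad\text{whenever }\norm{z-z^*}_\infty\le r.
\end{align}
Both $r$ and $K$ depend only on $G$ and $\bar g$.

Now define $\varepsilon>0$ by
\begin{align}
\label{eq:eps}
\varepsilon^2=2M^2\Big(\log\frac{2N}\delta\Big)(n^{-1}+m^{-1}),
\end{align}
and let $m,n$ be so large that $\varepsilon\le r$. By Eq.~\eqref{eq:unbiased} and Lemma~\ref{lem:hoeffding}, each of the $N$ coordinates of $\tz-z^*$ exceeds $\varepsilon$ in absolute value with probability at most $\delta/N$. Thus $\norm{\tz-z^*}_\infty\le\varepsilon$ with probability at least $1-\delta$. On this event $\tz$ lies in the cube, so $\tG$ is invertible and $\Rq(\tf)-\Rq(f^*)\le K\varepsilon^2$. This is Eq.~\eqref{eq:main} with $C_0=2KM^2$.

To obtain Eq.~\eqref{eq:original} for $\delta\le\delta_0$, add the non-negative number $\Rq(f^*)-\Rq(f_q)$ to both sides and take $C=C_0\big(1+\log(2N)/\log(1/\delta_0)\big)$.
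\end{proof}

\paragraph{On explicit constants and the number of models}
The proof of Theorem~\ref{thm:main} is complete at this point. In a supplementary discussion, \citet{dinu2023} also obtain a constant of order $l^3$, treating the norms of the inverse Gram matrix and of the weights as bounded. To recover such information, one can make Eq.~\eqref{eq:taylor} explicit by the standard least squares computation mentioned in Section~\ref{sec:related}.

Let $\lambda$ be the smallest eigenvalue of $G$, and suppose that $\norm{\tz-z^*}_\infty\le\varepsilon\le\lambda/(2l)$. Then $\tG-G$ has spectral norm at most $l\varepsilon\le\lambda/2$, so $\tG\succeq G/2$. Put $u=\tc-c^*$. Since $\tG u=(\tg-\bar g)-(\tG-G)c^*$, we have $\|\tG u\|_2\le l\varepsilon(1+\norm{c^*}_2)$. By Eq.~\eqref{eq:Q}, the difference $D=\Rq(\tf)-\Rq(f^*)$ satisfies
\begin{align*}
D=u^\top Gu\le2u^\top\tG u\le2\sqrt{D/\lambda}\;l\varepsilon(1+\norm{c^*}_2).
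\end{align*}
Solving for $D$ and inserting Eq.~\eqref{eq:eps} shows that Eq.~\eqref{eq:main} holds with
\begin{align*}
C_0=\frac{8M^2l^2(1+\norm{c^*}_2)^2}{\lambda}\qquad\text{as soon as}\qquad\min(m,n)\ge\frac{16M^2l^2}{\lambda^2}\log\frac{2N}\delta.
\end{align*}
For bounded $\lambda^{-1}$ and $\norm{c^*}_2$, the constant $C$ in Eq.~\eqref{eq:original} is therefore $O(l^2\log(2l))$.

\section{Range of the Confidence Parameter}
\label{sec:delta}

This section concerns only the limit $\delta\to1$, in which the confidence $1-\delta$ tends to zero.

\paragraph{Positive approximation error}
Suppose that $\Rq(f^*)>\Rq(f_q)$. For any $\delta\in(0,1)$ and sufficiently large $m,n$, the right-hand side of Eq.~\eqref{eq:main} is at most $\Rq(f^*)-\Rq(f_q)$. Hence Eq.~\eqref{eq:original} holds for all $\delta\in(0,1)$ and any $C\ge0$.

\paragraph{Zero approximation error}
In this case there need not be one constant $C$ that works for all $\delta\in(0,1)$. Let $\X$ be a single point, $\Y=[-1,1]^3$ and $p=q$, with $y$ uniform on $\{-1,1\}^3$. Let $f_1,f_2,f_3$ be the standard basis vectors. All assumptions of \citet{dinu2023} hold, with $\R^3$ as the kernel space. We have $\beta=1$, $\tG=G=I$ and $f^*=f_q=0$, and $\tf$ is the mean $\bar y$ of the source labels. For $m=n$, Eq.~\eqref{eq:original} reads $n\norm{\bar y}_2^2\le2C\log(1/\delta)$. If this holds with probability at least $1-\delta$ for all large $n$, then the central limit theorem gives, for a standard Gaussian vector $W$ in $\R^3$,
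\begin{align*}
1-\delta\le\Prob\Big(\norm{W}_2^2\le2C\log\frac1\delta\Big)\le(2\pi)^{-3/2}\,\frac{4\pi}{3}\Big(2C\log\frac1\delta\Big)^{3/2}.
\end{align*}
The right-hand side is $O((1-\delta)^{3/2})$ as $\delta\to1$, a contradiction. Thus no proof of Eq.~\eqref{eq:original} can avoid a restriction of the form $\delta\le\delta_0$ in general, whereas Eq.~\eqref{eq:main} needs none.

\end{document}
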